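# A short proof of weak convergence for double inertial Tseng extragradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Pakkaranang's weak convergence theorem for the double inertial Tseng extragradient method. The theorem concerns a solvable variational inequality in a real Hilbert space. The operator is pseudomonotone on the feasible set, and Lipschitz and sequentially weakly continuous on the whole space. The proof consists of one descent inequality for a sum of two squares and one application of pseudomonotonicity along a segment. It covers the fixed, monotone and nonmonotone step-size rules together, for all inertial and relaxation parameters allowed by the original theorem.

**Keywords:** inertial method, pseudomonotone operator, Tseng's extragradient method, variational inequality, weak convergence

**MSC classification:** 47J20, 47J25, 65K15

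## 1 | INTRODUCTION

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal P:\mathcal E\to\mathcal E$. The associated variational inequality problem is

$$\text{find } u^*\in\mathcal D\text{ such that }\langle\mathcal P(u^*),y-u^*\rangle\ge0\text{ for all }y\in\mathcal D.\tag{VIP}$$

We work under four conditions.

- **(c1)** The solution set $\Omega$ of (VIP) is nonempty.
- **(c2)** $\mathcal P$ is pseudomonotone on $\mathcal D$: for $x,y\in\mathcal D$, if $\langle\mathcal P(x),y-x\rangle\ge0$, then $\langle\mathcal P(y),y-x\rangle\ge0$.
- **(c3)** $\mathcal P$ is Lipschitz continuous on $\mathcal E$ with constant $L>0$.
- **(c4)** $\mathcal P$ is sequentially weakly continuous: $x_k\rightharpoonup x$ implies $\mathcal P(x_k)\rightharpoonup\mathcal P(x)$.

These are the conditions used by Pakkaranang [1]. That paper displays the Lipschitz inequality only on $\mathcal D$, but its proof explicitly invokes it on $\mathcal E$, just before [1, (3.72)]. Example 4.1 shows that the theorem is false if the inequality holds only on $\mathcal D$.

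Korpelevich's extragradient method [2] uses two projections per iteration. Tseng [3] replaced the second by an explicit correction:

$$v_k=P_{\mathcal D}(u_k-\gamma\mathcal P(u_k)),\qquad u_{k+1}=v_k+\gamma[\mathcal P(u_k)-\mathcal P(v_k)].\tag{1.1}$$

Inertial methods, which go back to Polyak [4] and to Alvarez and Attouch [5], extrapolate in the direction $u_k-u_{k-1}$. Extragradient methods with two such extrapolations were studied in [6, 7]. The method of [1] combines (1.1) with inertial factors $\alpha\in[0,1)$, $\beta\in[0,1]$ and a relaxation parameter $\zeta\in(0,1)$. Its main result [1, Theorem 3.5] asserts weak convergence to a solution when $\zeta\le\frac12$ and

$$\zeta\le\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2+\beta(1+\beta)}.\tag{1.2}$$

The shortest earlier route that we know to such a result combines two lines of work with Opial's lemma [8].

The first is the analysis of inertial fixed-point iterations by Maulén, Fierro and Peypouquet [9], extended to two inertial factors by Cortild and Peypouquet [10]. Both [1] and [9] show that an energy containing a negative term decreases. A second argument bounds this energy from below. A third, the Alvarez–Attouch lemma on real sequences, gives convergence of the distance to each solution (compare [10, Lemma B.4]).

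The second is the identification of weak cluster points by Vuong [11] and by Boţ, Csetnek and Vuong [12], which [1] also follows. It treats zeros of $\mathcal P$ separately, constructs a further subsequence, perturbs the test point by multiples of $\mathcal P(v_k)/\|\mathcal P(v_k)\|^2$, and ends with Minty's lemma. The perturbed point can leave $\mathcal D$. Accordingly, [12, Theorem 3.1] assumes pseudomonotonicity on the whole space, and the step [1, (3.79)] uses more than (c2).

This suggests a question:

*Can convergence be read directly from one descent inequality, using pseudomonotonicity only on $\mathcal D$?*

We show that it can, under (c1)–(c4) and (1.2), and without the restriction $\zeta\le\frac12$. There are two simplifications.

1. We measure the distance to a solution from a shifted point $z_k$. The usual energy then becomes a sum of two squares, so the lower-bound argument and the Alvarez–Attouch lemma are not needed.
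2. We identify a weak cluster point by testing at a single point of a segment in $\mathcal D$. This needs no case distinction, further subsequence, normalization or appeal to Minty's lemma.

The shift is the heavy-ball substitution used by Ghadimi, Feyzmahdavian and Johansson [13] in convex minimization. A related shortcut, which estimates the negative term of the energy directly, appears for a different method in Roldán and Vega [14, proof of Theorem 4.4]. Moving along a segment is Minty's device [15]. The step-size lemma is standard [12, 16], and the last lines of the proof are Opial's argument. Our contribution is the short proof built from these ideas, with every step included.

Section 2 proves the cluster-point lemma. Section 3 states the algorithm and proves the theorem. Section 4 illustrates the role of the hypotheses, and Section 5 concludes.

## 2 | PRELIMINARIES

We use three textbook facts about Hilbert spaces [17]. Closed convex sets are weakly closed. Bounded sequences have weakly convergent subsequences. The metric projection satisfies

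$$\langle x-P_{\mathcal D}(x),\,y-P_{\mathcal D}(x)\rangle\le0\qquad(x\in\mathcal E,\ y\in\mathcal D).\tag{2.1}$$

**Lemma 2.1.** *Assume (c2)–(c4). Let $x_k\in\mathcal D$ and $x_k\rightharpoonup x$, and suppose that*

$$\liminf_{k\to\infty}\langle\mathcal P(x_k),y-x_k\rangle\ge0\quad\text{for every }y\in\mathcal D.$$

*Then $x\in\Omega$.*

*Proof.* We have $x\in\mathcal D$. Suppose that $\langle\mathcal P(x),y-x\rangle<0$ for some $y\in\mathcal D$. By continuity, there is a point $m=x+t(y-x)\in\mathcal D$, with $0<t<1$, such that $\langle\mathcal P(m),y-x\rangle<0$. Then

$$\langle\mathcal P(m),m-x_k\rangle\to t\langle\mathcal P(m),y-x\rangle<0,$$

so (c2) forces $\langle\mathcal P(x_k),m-x_k\rangle<0$ for large $k$. Together with (c4), this gives

$$\langle\mathcal P(x_k),y-x_k\rangle<\langle\mathcal P(x_k),y-m\rangle\to(1-t)\langle\mathcal P(x),y-x\rangle<0,$$

contrary to the hypothesis. □

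## 3 | MAIN RESULTS

The following scheme contains all the variants considered in [1].

**Algorithm (double inertial Tseng extragradient method).** Choose $u_{-1},u_0\in\mathcal E$, $\alpha\in[0,1)$, $\beta\in[0,1]$ and $\zeta\in(0,1)$. For $k\ge0$, put $d_k=u_k-u_{k-1}$ and compute

$$\begin{aligned}
w_k&=u_k+\beta d_k,\\
v_k&=P_{\mathcal D}(w_k-\gamma_k\mathcal P(w_k)),\\
q_k&=v_k+\gamma_k[\mathcal P(w_k)-\mathcal P(v_k)],\\
u_{k+1}&=(1-\zeta)(u_k+\alpha d_k)+\zeta q_k.
\end{aligned}$$

The step sizes obey one of two rules.

- **(s1)** $0<\inf_k\gamma_k\le\sup_k\gamma_k<1/L$.
- **(s2)** Given $\gamma_0>0$, $\mu\in(0,1)$ and a summable sequence $p_k\ge0$, set
$$\gamma_{k+1}=\min\left\{\bar\gamma_k,\ \frac{\mu\|w_k-v_k\|}{\|\mathcal P(w_k)-\mathcal P(v_k)\|}\right\}.$$
Here either $\bar\gamma_k=\gamma_k+p_k$ for all $k$, or $\bar\gamma_k=(1+p_k)\gamma_k$ for all $k$. The quotient is $+\infty$ if its denominator vanishes.

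Rule (s1) includes the fixed step of [1, Algorithm 1]. Rule (s2) gives [1, Algorithm 2] when $p_k\equiv0$, and the nonmonotone rules [1, (3.3), (3.4)] in general.

Since $w_k-q_k=(w_k-\gamma_k\mathcal P(w_k)-v_k)+\gamma_k\mathcal P(v_k)$, inequality (2.1) gives

$$\langle w_k-q_k,y-v_k\rangle\le\gamma_k\langle\mathcal P(v_k),y-v_k\rangle\qquad(y\in\mathcal D).\tag{3.1}$$

In [1], the iteration stops if $v_k=w_k$. In that case $q_k=w_k$, and (3.1) shows that $v_k\in\Omega$. We let the iteration continue in all cases.

**Lemma 3.1.** *Assume (c3) and either step-size rule. Then $\inf_k\gamma_k>0$, and there is $\sigma\in(0,1)$ such that $\|q_k-v_k\|\le\sigma\|w_k-v_k\|$ for all large $k$.*

*Proof.* Under (s1), take $\sigma=L\sup_k\gamma_k$. Under (s2), the quotient is at least $\mu/L$, so $\gamma_k\ge\min\{\gamma_0,\mu/L\}$. According to the choice of $\bar\gamma_k$, either $\gamma_k-\sum_{j<k}p_j$ or $\log\gamma_k-\sum_{j<k}p_j$ is nonincreasing and bounded below. Hence $\gamma_k$ has a positive limit. Since $\|q_k-v_k\|\le\mu(\gamma_k/\gamma_{k+1})\|w_k-v_k\|$, any $\sigma\in(\mu,1)$ works. □

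Put $b=(1-\zeta)\alpha$ and $\theta=b+\zeta\beta$, so that $0\le b\le\theta<1$. The update of $u_k$ can be written in the two forms

$$d_{k+1}-bd_k=\zeta(q_k-u_k),\qquad d_{k+1}-\theta d_k=\zeta(q_k-w_k).\tag{3.2}$$

Define the shifted point and two constants by

$$z_k=u_k+\frac{\theta}{1-\theta}d_k,\qquad c=\frac{1-b}{\zeta}-\frac1{1-\theta},\qquad\eta=\frac{(1-b)^2}{\zeta}-1-\theta-\zeta\beta^2.$$

**Lemma 3.2.** *Assume (c2), (c3) and either step-size rule. Let $u^*\in\Omega$ and*

$$\Phi_k=(1-\theta)\|z_k-u^*\|^2+c\|d_k\|^2.$$

*Then, for all large $k$,*

$$\Phi_{k+1}\le\Phi_k-\eta\|d_k\|^2-\zeta(1-\sigma^2)\|w_k-v_k\|^2.\tag{3.3}$$

*Proof.* Write $\Delta_k=\|d_{k+1}\|^2-\|d_k\|^2$, and note that $z_{k+1}=u_k+d_{k+1}/(1-\theta)$. Expanding the squares about $u_k-u^*$ and using (3.2), we obtain

$$\begin{aligned}
\Phi_{k+1}-\Phi_k&=2\langle u_k-u^*,d_{k+1}-\theta d_k\rangle+\frac{\|d_{k+1}\|^2-\theta^2\|d_k\|^2}{1-\theta}+c\Delta_k\\
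&=2\zeta\langle u_k-u^*,q_k-w_k\rangle+\frac{1-b}{\zeta}\Delta_k+(1+\theta)\|d_k\|^2.
\end{aligned}\tag{3.4}$$

By (c2), the right side of (3.1) is nonpositive for $y=u^*$. Thus $\langle v_k-u^*,q_k-w_k\rangle\le0$. With Lemma 3.1, this gives, for large $k$,

$$\begin{aligned}
2\langle u_k-u^*,q_k-w_k\rangle&\le2\langle u_k-v_k,q_k-w_k\rangle\\
&=\|w_k-u_k\|^2-\|q_k-u_k\|^2+\|q_k-v_k\|^2-\|w_k-v_k\|^2\\
&\le\beta^2\|d_k\|^2-\|q_k-u_k\|^2-(1-\sigma^2)\|w_k-v_k\|^2.
\end{aligned}\tag{3.5}$$

Finally, (3.2) and $2\langle d_{k+1},d_k\rangle\le\|d_{k+1}\|^2+\|d_k\|^2$ give

$$\zeta^2\|q_k-u_k\|^2=\|d_{k+1}-bd_k\|^2\ge(1-b)\Delta_k+(1-b)^2\|d_k\|^2.\tag{3.6}$$

Insert (3.5) and then (3.6) into (3.4). The terms in $\Delta_k$ cancel, leaving (3.3). □

**Theorem 3.3.** *Assume (c1)–(c4). Let $\alpha\in[0,1)$, $\beta\in[0,1]$ and $\zeta\in(0,1)$ satisfy (1.2), and let the step sizes obey (s1) or (s2). Then $\{u_k\}$ converges weakly to a point of $\Omega$. The sequences $\{v_k\}$ and $\{w_k\}$ converge weakly to the same point.*

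*Proof.* We first check that $\eta>0$ and $c\ge0$. Since $1-b=1-\alpha+\zeta\alpha$, condition (1.2) gives

$$\frac{(1-b)^2}{\zeta}\ge\frac{(1-\alpha)^2}{\zeta}+2\alpha(1-\alpha)\ge1+\alpha+\beta+\beta^2.$$

Hence $\eta\ge\zeta\alpha+(1-\zeta)(\beta+\beta^2)$. This is positive unless $\alpha=\beta=0$, in which case $\eta=1/\zeta-1>0$. The same bound gives $(1-\theta)c=(1-b)^2/\zeta-(1-b)\beta-1\ge0$.

For each $u^*\in\Omega$, the sequence $\Phi_k$ is therefore nonnegative and eventually nonincreasing, so it converges. By (3.3) and Lemma 3.1,

$$d_k\to0,\qquad w_k-v_k\to0,\qquad q_k-v_k\to0.$$

The definition of $\Phi_k$ now shows that $\|z_k-u^*\|$ converges for every $u^*\in\Omega$. The sequences $z_k,u_k,w_k,v_k,q_k$ differ from one another by terms tending to zero in norm. They are thus bounded and have the same weak sequential cluster points.

The left side of (3.1) tends to zero, and $\inf_k\gamma_k>0$. Hence $\liminf_k\langle\mathcal P(v_k),y-v_k\rangle\ge0$ for all $y\in\mathcal D$. By Lemma 2.1, applied to subsequences of $\{v_k\}$, every weak sequential cluster point lies in $\Omega$.

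If $x$ and $x'$ are two such points, then

$$2\langle z_k,x-x'\rangle=\|z_k-x'\|^2-\|z_k-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, so $x=x'$. A bounded sequence with only one weak sequential cluster point converges weakly to it, which proves the theorem. □

**Remark 3.4.** Condition (1.2) was used only to obtain $\eta>0$ and $c\ge0$. Direct expansion gives

$$(1-\theta^2)c=\eta+\frac{b(1-\theta)^2}{\zeta},$$

so the proof works whenever $\eta>0$, that is, whenever

$$(\beta-\alpha)(1+\alpha+\beta)\zeta^2+(1-\alpha+2\alpha^2)\zeta<(1-\alpha)^2.$$

This is exactly the constant-parameter condition of Cortild and Peypouquet [10, Section 3.1], so the shorter argument loses none of that range. Their fixed-point results also allow varying inertial and relaxation parameters and summable errors, which are not treated here.

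## 4 | ILLUSTRATIONS

Two examples explain the form in which (c3) and (s1) are stated. Neither is needed for the proof. In both, $\mathcal E=\mathbb R$, $\alpha=\beta=0$ and $\zeta=\frac12$, so the parameter conditions of [1] hold.

**Example 4.1 (Lipschitz continuity on $\mathcal D$ alone does not suffice).** Let $\mathcal D=[-1,0]$ and $\mathcal P(u)=\max\{u,0\}^3$. The operator is continuous and vanishes on $\mathcal D$. Thus (c1), (c2) and (c4) hold, and $\mathcal P$ is $1$-Lipschitz on $\mathcal D$. Take $u_0=4$ and $\gamma_0=\frac12$, and use either the fixed step or (s2) with $\mu=\frac12$.

Suppose that $u_k\ge4$ and $\gamma_ku_k^2\ge8$, as is the case for $k=0$. Then $v_k=-1$, and

$$u_{k+1}=\tfrac12(u_k-1+\gamma_ku_k^3)\ge4u_k,\qquad\gamma_{k+1}\ge\min\left\{\gamma_k,\frac{u_k+1}{2u_k^3}\right\}\ge\frac1{2u_k^2}.$$

Both assumed inequalities therefore hold at $k+1$. By induction, $u_k\to+\infty$.

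**Example 4.2 (varying steps need more than $0<\gamma_k<1/L$).** Algorithm 1 of [1] is a fixed-step method, although its input is written as $0<\gamma_k<1/L$. Arbitrary steps in this interval cannot be allowed. Let $\mathcal D=\mathbb R$, $\mathcal P(u)=u$, $L=1$ and $u_0=1$. Then $\Omega=\{0\}$ and

$$u_{k+1}=\left(1-\tfrac12\gamma_k(1-\gamma_k)\right)u_k.$$

For $\gamma_k=2^{-k-1}$ or $\gamma_k=1-2^{-k-1}$, the series $\sum_k\gamma_k(1-\gamma_k)$ converges. Hence $u_k$ has a positive limit, which is not a solution.

## 5 | CONCLUSION

Under (c1)–(c4) and (1.2), weak convergence of the double inertial Tseng method follows from the descent inequality (3.3) and the segment argument of Lemma 2.1. The proof covers every step-size rule of [1], does not require $\zeta\le\frac12$, and uses pseudomonotonicity only on the feasible set. Its only outside inputs are the three Hilbert space facts listed in Section 2.

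## REFERENCES

1. N. Pakkaranang, *Double inertial extragradient algorithms for solving variational inequality problems with convergence analysis*, Math. Methods Appl. Sci. **47** (2024), no. 14, 11642–11669.
2. G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.
3. P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), no. 2, 431–446.
4. B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys. **4** (1964), no. 5, 1–17.
5. F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.
6. Y. Yao, O. S. Iyiola, and Y. Shehu, *Subgradient extragradient method with double inertial steps for variational inequalities*, J. Sci. Comput. **90** (2022), 71.
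7. Z. Wang, Z. Lei, X. Long, and Z. Chen, *Tseng splitting method with double inertial steps for solving monotone inclusion problems*, arXiv:2209.11989 (2022).
8. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.
9. J. J. Maulén, I. Fierro, and J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791 (2022).
10. D. Cortild and J. Peypouquet, *Krasnoselskii-Mann iterations: inertia, perturbations and approximation*, J. Optim. Theory Appl. (2025), DOI 10.1007/s10957-024-02600-5. Numbering follows arXiv:2401.16870.
11. P. T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl. **176** (2018), 399–409.
12. R. I. Boţ, E. R. Csetnek, and P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res. **287** (2020), 49–60. Numbering follows arXiv:1808.08084.
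13. E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, arXiv:1412.7457 (2014).
14. F. Roldán and C. Vega, *Relaxed and inertial nonlinear forward-backward with momentum*, arXiv:2412.02045 (2024).
15. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
16. H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.
17. H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, 2011.
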